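\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\WCV}{\mathrm{WCV}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\LEDGER}{\textnormal{\textsc{Ledger}}}
\newcommand{\REC}{\textnormal{\textsc{Reconcile}}}

\title{Constrained Online Learning with Drifting Errors\\ in the Constraint Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

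\begin{abstract}
We study online convex optimization with adversarial constraints when the errors in the
observed constraint values need not be conditionally unbiased. For unbiased errors of
bounded variance, \citet{aggarwal} showed that $O(\sqrt T)$ regret is compatible with
$O(\sqrt{T\log T})$ budget violation, the largest overspend on any interval of rounds. We
determine how far this assumption can be relaxed. The values may carry an additional
arbitrary error, called drift, whose sum over every interval has absolute value at most
$B$. The rate $\sqrt{T\log T}$ survives up to $B=(T/\log T)^{1/4}$, and the exponent $1/4$
cannot be raised: for $T^{1/4+\delta}\le B\le T/\log T$, the best dimension-free budget
violation at $O(\sqrt T)$ regret is $\Theta(T^{1/3}(B\log T)^{2/3})$. In particular,
bounded errors whose partial sums are $O(\sqrt T)$, like those of a random walk, can force
violation of order $(T\log T)^{2/3}$. The lower bound uses affine functions fixed in
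advance and exact gradients. The matching algorithm also tolerates finite-variance noise
in the values and gradients. When drift is the only error, we find the dependence on the
dimension $d$ as well: in the same range of $B$ the optimal order is
$\sqrt{T\log T}+\min\{B\sqrt d\log T,\;T^{1/3}(B\log T)^{2/3}\}$. The first term is
necessary in one dimension as soon as $B\ge T^\delta$.
\end{abstract}

\section{Introduction}

In constrained online convex optimization a learner picks $x_t$ from a convex set, pays
$\ell_t(x_t)$, and overspends a resource by $v_t=\gamma_t(x_t)$, which may be negative. It
competes with the best fixed action that never overspends. \citet{aggarwal} studies this
problem when $v_t$ is seen through noise. He shows that the sum of the positive parts of
the $v_t$ cannot be kept sublinear together with the regret, and turns to the
\emph{budget violation}
\[
\WCV_T=\max\Big\{0,\ \max_I\sum_{t\in I}v_t\Big\},
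\]
where $I$ ranges over windows, that is, intervals of rounds. His algorithm \LEDGER\ has
expected regret $O(\sqrt T)$ and expected budget violation $O(\sqrt{T\log T})$, which is
optimal in his model.

That model requires the errors to be martingale differences. Budget violation, however,
depends only on window sums, and the learner can measure it accurately whenever the errors
have small window sums, whatever their law. We ask whether this also suffices to control
it. We therefore add to each observed value a \emph{drift} $\beta_t$, and assume only that
\begin{equation}\label{eq:drift}
\Big|\sum_{t\in I}\beta_t\Big|\le B\qquad\text{for every window }I.
\end{equation}
One might expect the violation to grow by about $B$, up to logarithms. The true price is
polynomially larger.

\paragraph{When errors take this form.}
Suppose that a meter displays the running total $\sum_{s\le t}v_s$ with error at most
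$B/2$, and that the learner subtracts consecutive readings. The resulting errors satisfy
\eqref{eq:drift}. This covers rounded totals, bounded values that are reported late, and
estimated bills that are corrected afterwards. Such errors are not martingale differences,
since each is eventually undone, and the sum of their absolute values can be linear in $T$.

\paragraph{Contributions.}
All statements below concern learners with $O(\sqrt T)$ regret, and $\delta>0$ is any fixed
constant. Table~\ref{tab:results} collects the rates.
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{A lower bound that is not additive in the drift.}
For $T^{1/4+\delta}\le B\le T/\log T$, the worst-case budget violation in dimension $d$ is
$\Omega(\min\{B\sqrt d\log T,\,T^{1/3}(B\log T)^{2/3}\})$ (Theorem~\ref{thm:high}). This
holds for the final total overspend, and the learner may know all constraint gradients in
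advance.
\item \textbf{Small drift costs as much as Gaussian noise.}
In one dimension and without other noise, a sufficiently large constant $B$ forces
violation $\Omega(\sqrt T)$, and $B=T^\delta$ forces $\Omega(\sqrt{T\log T})$
(Theorem~\ref{thm:low}).
\item \textbf{Matching guarantees.}
In the full finite-variance model of \citet{aggarwal} with drift added, the algorithm
\REC\ has budget violation $O(\sqrt{T\log T}+T^{1/3}(B\log T)^{2/3})$
(Theorem~\ref{thm:rec}). Thus the rates of \LEDGER\ extend to $B\le(T/\log T)^{1/4}$.
When drift is the only error, a second algorithm has violation
$O(\sqrt{T\log T}+B\sqrt d\log T)$ (Theorem~\ref{thm:dim}).
\end{enumerate}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Errors} & \textbf{Budget violation} & \textbf{Source}\\
\midrule
Martingale noise & $\Theta(\sqrt{T\log T})$ & \citet{aggarwal}\\
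Martingale noise and drift & $O(\sqrt{T\log T}+T^{1/3}(B\log T)^{2/3})$
 & Theorem~\ref{thm:rec}\\
Drift only & $O(\sqrt{T\log T}+B\sqrt d\log T)$ & Theorem~\ref{thm:dim}\\
Drift only, $B\ge T^{1/4+\delta}$
 & $\Omega(\min\{B\sqrt d\log T,\ T^{1/3}(B\log T)^{2/3}\})$ & Theorem~\ref{thm:high}\\
Drift only, $B\ge T^{\delta}$, any $d$ & $\Omega(\sqrt{T\log T})$ & Theorem~\ref{thm:low}\\
\bottomrule
\end{tabular}
\caption{\textbf{Expected budget violation at $O(\sqrt T)$ regret}, for $B\le T/\log T$.}
\label{tab:results}
\end{table}

\paragraph{Technical approach.}
In the lower bounds the resource has a price that moves as a martingale, and the loss is
minus the market value of what is consumed. A learner can then profit on average only by
overspending. An action chosen in hindsight profits from the price movements, and the
drift hides which action is the feasible one. For the upper bound, weights $w_t$ on the
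constraints pick up an error $\sum_tw_t\beta_t$, which can be $B$ times their total
increase. \REC\ revises the weight of a block of rounds \emph{after} seeing the block.
The revision earns a term quadratic in the change of weight, and this term absorbs the
error at a cost of order $B^2$ per block.

\paragraph{Related work.}
The model without drift is that of \citet{aggarwal}. The use of a balance reset at zero,
with weights that grow geometrically in the overspend, follows \citet{sinha} and
\citet{aggarwal}; see also \citet{yu}. \citet{stradi} bound violation in bandits in terms
of the total \emph{absolute} deviation of the mean constraints from a fixed one, a
quantity that \eqref{eq:drift} does not control.

Under drift, a feasible action appears to overspend by up to $B$ on a window. Our problem
is therefore related to work on relaxed benchmarks. \citet{mannor} show that competing
with actions feasible only over the whole horizon is impossible, and
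\citet{liakopoulos} consider actions feasible on windows of a fixed length. For several
constraints and no loss, \citet[Sec.~3]{sinha} obtain violation $O(B^{1/3}T^{2/3})$ when
some action overspends by at most $B$ on every window. For \emph{nonnegative} consumption
with total budget $B$, \citet{sarkar} obtain $O(\sqrt T)$ regret and consumption
$O(B\log T)+\tilde O(\sqrt T)$ in any dimension, and show that the factor $\log T$ is
needed. Theorem~\ref{thm:high} rules out such an additive bound under drift.

Phases with growing rewards that may stop at any time are the known source of the
logarithm in adversarial knapsack problems \citep{immorlica}, and they play the same role
here. Our factor $\sqrt d$ rests on the fact that a bounded martingale can have variation
of order $\sqrt m$ in $m$ steps \citep{mertens}. The gain from using the end-of-block
weight is a form of the be-the-leader argument \citep{kalai}. Self-concordant barriers were
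used as online regularizers by \citet{abernethy}.

\section{Setting}\label{sec:setting}

Write $[a]_+=\max\{a,0\}$, and let $\|\cdot\|$ be the Euclidean norm. The decision set
$\K\subset\R^d$ is compact and convex, contains $0$, and has diameter at most $1$. The
functions $\ell_t,\gamma_t$ are convex and $1$-Lipschitz on a neighborhood of $\K$. They
may depend measurably on the past and on $x_t$. Let $p_t\in\partial\ell_t(x_t)$,
$q_t\in\partial\gamma_t(x_t)$, and $v_t=\gamma_t(x_t)$. Let $\Fs_t$ contain the past, the
action $x_t$, the current functions, and these subgradients. The learner observes
$\tilde p_t$, $\tilde q_t$, and
\[
\tilde v_t=v_t+\varepsilon_t+\beta_t,
\]
where
\begin{equation}\label{eq:noise}
\E[(\tilde p_t,\tilde q_t,\varepsilon_t)\mid\Fs_t]=(p_t,q_t,0),\qquad
\E[\|\tilde p_t\|^2\mid\Fs_t],\ \E[\|\tilde q_t\|^2\mid\Fs_t],\
\E[\varepsilon_t^2\mid\Fs_t]\le1,
\end{equation}
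and \eqref{eq:drift} holds almost surely. The drift may depend on the current noise. The
learner knows $T$ and $B$. Let $\Gs_t$ be generated by $\Fs_t$ and
$(\tilde p_t,\tilde q_t,\varepsilon_t,\beta_t)$, with $\Gs_0=\Fs_1$, so that
$\Gs_{t-1}\subseteq\Fs_t\subseteq\Gs_t$. For $B=0$ this is the model of \citet{aggarwal}
after rescaling actions, losses, and constraints. An instance is \emph{drift-only} if
$\tilde p_t=p_t$, $\tilde q_t=q_t$, and $\varepsilon_t=0$.

\paragraph{Comparators and metrics.}
A comparator is a random $U\in\K$, possibly chosen in hindsight, with $\gamma_t(U)\le0$ for
all $t$ almost surely. We assume that one exists, and put
$\Reg_t(U)=\sum_{s\le t}(\ell_s(x_s)-\ell_s(U))$. Convexity and the Lipschitz bounds give
\begin{equation}\label{eq:basic}
v_t\le\ip{q_t}{x_t-U}\le1,\qquad -t\le\Reg_t(U)\le\sum_{s\le t}\ip{p_s}{x_s-U}.
\end{equation}
Throughout, $\Lambda=\lceil\log_2(4T)\rceil$, and $\log$ is the natural logarithm.

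\section{Limits with drifting values}\label{sec:lower}

In this section $\K$ is the ball of radius $1/2$ about the origin and $B\ge1$. Call a
learner, possibly randomized, \emph{$(R,V)$-valid} if
\[
\E\Reg_T(u)\le R\qquad\text{and}\qquad\E\sum_{t=1}^Tv_t\le V
\]
for every drift-only instance whose affine functions and drift are fixed in advance, and
every action $u$ feasible on all its rounds. Since $\sum_tv_t\le\WCV_T$, a lower bound on
$V$ is a lower bound on budget violation. It persists if independent noise of a known law
is added to the feedback, because a learner could generate that noise itself.

\subsection{A reduction to martingale prices}

\begin{lemma}[Price inequality]\label{lem:price}
Let $(p_t,q_t,\lambda_t)$ be adapted to a filtration $(\As_t)_{0\le t\le T}$ on a finite
probability space, and let $u\in\K$ be $\As_T$-measurable. Suppose that
$\|p_t\|,\|q_t\|\le1$ and
\begin{enumerate}[label=(\roman*),itemsep=0pt]
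\item $(\lambda_t)$ is a nonnegative martingale with $\lambda_0$ constant;
\item $\E[p_t+\lambda_tq_t\mid\As_{t-1}]=0$ for every $t$;
\item $\sum_{t\le T}q_t=0$, and $|\sum_{s\le t}\ip{q_s}{u}|\le B/2$ for every $t$.
\end{enumerate}
Then every $(R,V)$-valid learner satisfies
\begin{equation}\label{eq:price}
R+\lambda_0V\ge-\E\sum_{t=1}^T\ip{p_t}{u}.
\end{equation}
\end{lemma}

\begin{proof}
Each outcome defines a fixed instance
\[
\ell_t(x)=\ip{p_t}{x},\qquad\gamma_t(x)=\ip{q_t}{x-u},\qquad\beta_t=\ip{q_t}{u}.
\]
The action $u$ is feasible, and (iii) gives \eqref{eq:drift}. The observed value
$\tilde v_t=\ip{q_t}{x_t}$ does not involve $u$. Hence the mean $\bar x_t$ of $x_t$ over
the learner's randomness is a function of $(p_s,q_s)_{s<t}$, and is
$\As_{t-1}$-measurable. Validity and $\sum_tq_t=0$ give, on every outcome,
\[
R\ge\sum_t\ip{p_t}{\bar x_t-u},\qquad V\ge\sum_t\ip{q_t}{\bar x_t}.
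\]
Multiply the second inequality by $\lambda_T$, add the first, and take expectations. By
(i), $\E\lambda_T=\lambda_0$ and
$\E[\lambda_T\ip{q_t}{\bar x_t}]=\E[\lambda_t\ip{q_t}{\bar x_t}]$. By (ii), the terms
containing $\bar x_t$ then cancel.
\end{proof}

These instances have $|\gamma_t|\le1$ on $\K$ and $|\beta_t|\le1/2$, so the lower bounds
need neither large constraint values nor large individual errors.

\subsection{Large drift}

\begin{theorem}[Lower bound from many directions]\label{thm:high}
Let $k\ge1$ and $1\le m\le d$ be integers with
\[
4Bk\,m^{3/2}\le T\qquad\text{and}\qquad32\cdot8^k\,mR\le T.
\]
Then every $(R,V)$-valid learner has $V\ge Bk\sqrt m/32$.
\end{theorem}

The proof is in Appendix~\ref{app:high}. The constraint gradient points along one
coordinate for $n$ rounds and then along its negative for $n$ rounds. The price moves by a
relative amount of about $1/\sqrt m$ between the two halves. An action with coordinates
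$\pm1/(2\sqrt m)$ can be on the profitable side of all $m$ such cycles, and each cycle
earns it about $B/\sqrt m$ in units of the resource. The drift returns to zero after every
cycle, so the same allowance $B$ serves all coordinates. This is repeated in $k$ phases.
A cycle needs about $B\sqrt m$ rounds, which limits $m$ to about $(T/(Bk))^{2/3}$.

\subsection{Small drift}

\begin{theorem}[Lower bound in one direction]\label{thm:low}
Let $d\ge1$, and let $k,h\ge1$ be integers with
\[
h\le B,\qquad2kh^2\le T,\qquad10\cdot8^kR\le h\sqrt T.
\]
Then every $(R,V)$-valid learner has $V\ge\sqrt{kT}/40$.
\end{theorem}

The proof is in Appendix~\ref{app:low}. For $R=C\sqrt T$, the constant drift
$B=\lceil80C\rceil$ already gives $V\ge\sqrt T/40$ for large $T$. With exact feedback in
one dimension the violation can instead be kept at most $1$. Indeed, for gradient descent
projected onto the interval allowed by the past linearized constraints, $v_t$ is at most
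the amount by which that interval shrinks in round $t$.

\section{Achievable guarantees with revised weights}\label{sec:upper}

\subsection{A balance reconciled after each block}

Set
\begin{equation}\label{eq:params}
T_0=\lceil T/\Lambda\rceil,\qquad
n=\Big\lceil\max\big\{12\sqrt{T_0},\ 2B,\ (4B^2T_0)^{1/3}\big\}\Big\rceil.
\end{equation}
\REC\ (Algorithm~\ref{alg:rec}) groups rounds into blocks and blocks into stages. A stage
has a stake $\kappa$ and a balance $Q$ of observed overspend. The affine function $L$
records the linearized constraints of the current block. The affine function $A$ records
the losses and all closed blocks. In each round the algorithm maximizes
\begin{equation}\label{eq:H}
H(x)=A(x)+\kappa\big(QL(x)+L(x)^2\big)+2\kappa n^2(1-\|x\|^2)-\tfrac{\sqrt T}2\|x\|^2
\end{equation}
over $\K$. Blocks are closed early enough that $H$ is a strongly concave quadratic whenever
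it is maximized. A round therefore costs one projection onto $\K$, in a norm whose matrix
is a rank-one perturbation of a multiple of the identity.

\begin{algorithm}[ht]
\small\DontPrintSemicolon
$A\leftarrow0$; $\kappa\leftarrow1/(12n^2)$; $t\leftarrow0$\;
\While{$t<T$}{
 open a stage: $Q\leftarrow0$; $t_{\max}\leftarrow\min\{t+T_0,T\}$\;
 \While{$Q<6n$ and $t<t_{\max}$}{
  open a block: $L\leftarrow0$; $Y\leftarrow0$; $a\leftarrow0$\;
  \While{$a<n$ and $t<t_{\max}$}{
   $t\leftarrow t+1$; play the maximizer $x_t$ of \eqref{eq:H} over $\K$;
   observe $(\tilde p_t,\tilde q_t,\tilde v_t)$\;
   $A\leftarrow A+\ip{\tilde p_t}{x_t-\cdot}$;
   $L\leftarrow L+\ip{\tilde q_t}{x_t-\cdot}$\;
   $Y\leftarrow Y+\tilde v_t$; $a\leftarrow a+1+\|\tilde q_t\|$\;
  }
  $Q'\leftarrow[Q+Y]_+$; $A\leftarrow A+\kappa\big(Q'L-(Q'-Q)^2/4\big)$;
  $Q\leftarrow Q'$; $L\leftarrow0$\;
 }
 $\kappa\leftarrow2\kappa$ if $Q\ge6n$, and $\kappa\leftarrow\kappa/2$ otherwise\;
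}
\caption{\REC: block weights revised in hindsight}\label{alg:rec}
\end{algorithm}

\subsection{Square-root regret and budget control under drift}

\begin{theorem}[Dimension-free guarantee]\label{thm:rec}
Under \eqref{eq:drift} and \eqref{eq:noise}, for any $B\ge0$, \REC\ satisfies
$\E\Reg_T(U)\le2\sqrt T+1$ for every comparator $U$, and
\[
\E\WCV_T\le\min\{27\Lambda n,\,T\}=O\big(\sqrt{T\Lambda}+T^{1/3}(B\Lambda)^{2/3}\big),
\]
with an absolute implied constant.
\end{theorem}

\begin{theorem}[Guarantee in dimension $d$]\label{thm:dim}
For $B\ge1$ there is a deterministic learner such that, on every drift-only instance and
for every comparator $U$,
\[
\Reg_T(U)\le\sqrt T+2,\qquad\WCV_T\le19\sqrt{T\Lambda}+73B\sqrt d\,\Lambda.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:rec} and~\ref{app:dim}. The second learner evaluates
volumes of convex bodies, and we make no claim about its running time.

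\subsection{Proof outline of Theorems~\ref{thm:rec} and~\ref{thm:dim}}

\paragraph{Revising a weight.}
Suppose that a block changes the balance by $\Delta=Q'-Q$. The term $L^2$ in \eqref{eq:H}
lets the algorithm replace the weight $Q$ by $Q'$ at a cost of $\Delta^2/4$. Using $Q'$
earns $\Delta^2/2$ beyond the increase of $Q^2/2$. Half of the net gain $\Delta^2/4$
absorbs the drift, at a cost of $2B^2$ per block. The other half absorbs the correlation
between $Q'$ and the noise of the block.

\paragraph{Counting stages.}
Per unit of stake, a stage costs $O(n^2+T_0+B^2T_0/n)$ in expectation, and
\eqref{eq:params} makes this at most $6n^2$. A stage whose balance reaches $6n$ earns
$18n^2$, which pays for doubling the stake. Since regret is at least $-T$, the expected
number of stages is $O(\Lambda)$. Each adds $O(n)$ to the expected violation.

\paragraph{Using the dimension.}
The second learner keeps a separate balance $\Gamma_t(x)$ for every action $x$, and uses a
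potential exponential in $Q_t-\Gamma_t(x)$. Adding a barrier inside the exponent makes this
potential concave in $x$, provided the rate of the exponential is $O(1/(B\sqrt d))$.

\subsection{Consequences for the minimax rate}

Fix $C\ge3$ and let $\K$ be the ball of Section~\ref{sec:lower}. Let $\mathfrak M_T(d,B)$ be
the infimum of the worst-case expected budget violation over learners whose expected regret
is at most $C\sqrt T$ on all instances of Section~\ref{sec:setting}. Define
$\mathfrak M_T^0(d,B)$ in the same way using drift-only instances.

\begin{corollary}[Matching orders]\label{cor:rates}
Fix $0<\delta\le1/4$, let $T^\delta\le B\le T/\log T$, and put
$d_B=(T/(B\log T))^{2/3}$. For large $T$, with constants depending only on $C$ and $\delta$:
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item If $B\le(T/\log T)^{1/4}$, then $\mathfrak M_T$ and $\mathfrak M_T^0$ are
$\Theta(\sqrt{T\log T})$ for every $d$.
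\item If $B\ge T^{1/4+\delta}$ and $d\ge d_B$, then $\mathfrak M_T$ and $\mathfrak M_T^0$
are $\Theta(T^{1/3}(B\log T)^{2/3})$.
\item If $B\ge T^{1/4+\delta}$ or $d\le T^{1/2-\delta}$, then
\[
\mathfrak M_T^0(d,B)=\Theta\Big(\sqrt{T\log T}
+\min\big\{B\sqrt d\log T,\ T^{1/3}(B\log T)^{2/3}\big\}\Big).
\]
\end{enumerate}
For $d\ge\sqrt T$ and every $B\in[T^\delta,T/\log T]$, the bound of Theorem~\ref{thm:rec}
is within a factor $O((\log T)^{2/3})$ of both minimax values.
\end{corollary}

The proof is in Appendix~\ref{app:rates}.

\section{Conclusion}

The guarantees known for unbiased constraint values tolerate an arbitrary additional error
with window sums up to about $T^{1/4}$, and no larger power of $T$. Beyond that point the
optimal dimension-free violation is $T^{1/3}(B\log T)^{2/3}$, although a learner facing
only drift knows its own violation to within $B$. Two questions are not settled here. In
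high dimension a gap of at most $(\log T)^{2/3}$ remains at $B=T^{1/4+o(1)}$. Also, the
dimension-dependent upper bound is proved only when drift is the sole error.

\appendix

\section{Proofs of the results in Section~\ref{sec:lower}}

\subsection{Prices in phases}

Both constructions have $k$ phases of equal length. In any rounds left over, $p_t=q_t=0$
and the price is constant. Put $c_s=4\cdot8^{s-k-1}$, so that $c_1=4\cdot8^{-k}$ and
$c_k=1/2$.

The price $\pi_t$ starts at $\pi_0=c_1$, and phase $1$ is \emph{live}. In a live phase $s$
the price equals $c_s$ in the first round and then moves as a martingale in $[0,2c_s]$,
specified below. Suppose that it ends the phase at $y$ and that $s<k$. With probability
$y/c_{s+1}\le1/4$, phase $s+1$ is live. Otherwise the price becomes $0$ forever and no
later phase is live. This coin is tossed in the first round of phase $s+1$. Let $\As_t$ be
generated by all coins tossed up to round $t$. Then $(\pi_t)$ is a martingale in $[0,1]$,
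and
\begin{equation}\label{eq:live}
c_s\Pr(\text{phase $s$ is live})=c_1 .
\end{equation}

\begin{lemma}[Phases do not cancel]\label{lem:phases}
Let the random vector $M_s$ be determined by the end of phase $s$, and let it vanish if
that phase is not live. Then $\E\|\sum_sM_s\|_1\ge\frac12\sum_s\E\|M_s\|_1$.
\end{lemma}

\begin{proof}
Declare phase $k+1$ not live. Separating the last live phase from the earlier ones, the
triangle inequality gives
\[
\Big\|\sum_sM_s\Big\|_1\ge
\sum_s\|M_s\|_1\big(1-2\cdot\Ind\{\text{phase $s+1$ is live}\}\big).
\]
Given the history through phase $s$, the indicator has mean at most $1/4$.
\end{proof}

\begin{lemma}[A stopped walk]\label{lem:walk}
Run a simple random walk from $0$ for $m\le h^2$ steps, stopping early if it reaches
$\pm h$. If $\tau$ is the number of steps taken and $Z$ is the final position, then
$\E Z^2=\E\tau\ge m/2$.
\end{lemma}

\begin{proof}
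Optional stopping gives the equality. With $\theta=\Pr(|Z|=h)$ we have
$\E Z^2\ge h^2\theta\ge m\theta$ and $\E\tau\ge m(1-\theta)$. Add these two bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}\label{app:high}

Let $n=\lfloor T/(2km)\rfloor$ and $\rho=B\sqrt m/n$. The first hypothesis and $B\ge1$ give
$T/(2km)\ge2$. Hence $n\ge T/(4km)\ge B\sqrt m$ and $\rho\le1$.

Each phase consists of $m$ cycles. Cycle $i$ has $n$ rounds with $q_t=\rho e_i$, followed
by $n$ rounds with $q_t=-\rho e_i$, where $e_i$ is the $i$th coordinate vector. Let
$h=\lceil\sqrt m\rceil\le2\sqrt m$. Within a live phase $s$, the price changes only in the
first round of the second half of a cycle. It then takes a fair step $\pm c_s/h$, unless it
has already reached $0$ or $2c_s$. Set
\[
\lambda_t=\pi_t/\rho,\qquad p_t=-\lambda_tq_t .
\]
Then $\|p_t\|\le\pi_t\le1$, and conditions (i) and (ii) of Lemma~\ref{lem:price} hold.

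Let $M_s\in\R^d$ have as its $i$th coordinate the price step in cycle $i$ of phase $s$ for
$i\le m$, and zeros elsewhere. The sum of $p_t$ over that cycle is $n(M_s)_ie_i$. Thus
$\sum_tp_t=nM$, where $M=\sum_sM_s$. Choose
\[
u_i=-\frac{\operatorname{sign}(M_i)}{2\sqrt m},\qquad\operatorname{sign}(0)=0,
\]
where $M_i$ now denotes the $i$th coordinate of $M$. Then $u\in\K$. Every partial sum of
the $q_t$ is a multiple of a single coordinate vector and has length at most
$n\rho=B\sqrt m$. The total sum is zero. Hence (iii) holds.

By Lemma~\ref{lem:walk} and \eqref{eq:live},
\[
\E\|M_s\|_1\ge\Pr(\text{phase $s$ is live})\cdot\frac{c_s}h\cdot\frac m2
\ge\frac{c_1\sqrt m}4 .
\]
Lemmas~\ref{lem:price} and~\ref{lem:phases} now give
\[
R+\frac{c_1}\rho V\ge\frac n{2\sqrt m}\,\E\|M\|_1\ge\frac{nkc_1}{16}.
\]
By the second hypothesis, $nkc_1\ge T/(8^km)\ge32R$. Therefore
$V\ge\rho nk/32=Bk\sqrt m/32$.\qed

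\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}

All vectors are multiples of $e_1$, and we write them as scalars. The price is constant
within each phase, and $\lambda_t=h\pi_t$. Each phase has
$N=\lfloor T/(2kh^2)\rfloor\ge T/(4kh^2)$ cycles of $2h^2$ rounds.

In the first $h^2$ rounds of a cycle, $p_t=0$ and the $q_t$ are the steps of a fresh simple
random walk stopped at $\pm h$, with $q_t=0$ after it stops. Let $Z$ be its final position.
In the last $h^2$ rounds,
\[
q_t=-Z/h^2,\qquad p_t=-\lambda_tq_t=\pi_tZ/h .
\]
Thus $|p_t|,|q_t|\le1$. Condition (ii) of Lemma~\ref{lem:price} holds identically in the
second half. It holds in the first half because each step is centered and independent of
the price. The partial sums of the $q_t$ lie in $[-h,h]$ and vanish at the end of each
cycle. Since $h\le B$, condition (iii) holds for every $u\in\K$.

Let $X_s$ be the sum of the $N$ variables $Z$ of phase $s$. Lemma~\ref{lem:walk} gives
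$\E Z^2\ge h^2/2$, so $\E Z^4\le h^2\E Z^2\le2(\E Z^2)^2$. The variables are independent and
centered, so $\E X_s^4\le3(\E X_s^2)^2$. By H\"older's inequality,
\[
\E|X_s|\ge\frac{(\E X_s^2)^{3/2}}{(\E X_s^4)^{1/2}}\ge\sqrt{\frac{Nh^2}6}
\ge\sqrt{\frac T{24k}} .
\]
Put $M_s=c_sX_s\Ind\{\text{phase $s$ is live}\}$. Then $\sum_tp_t=h\sum_sM_s$, and
$\E|M_s|=c_1\E|X_s|$ by independence and \eqref{eq:live}. Take
$u=-\frac12\operatorname{sign}(\sum_sM_s)$. Lemmas~\ref{lem:price} and~\ref{lem:phases} give
\[
R+hc_1V\ge\frac h4\,kc_1\sqrt{\frac T{24k}}\ge\frac{hc_1\sqrt{kT}}{20}.
\]
The last hypothesis says that $R\le hc_1\sqrt T/40$. Hence $V\ge\sqrt{kT}/40$.\qed

\section{Proof of Theorem~\ref{thm:rec}}\label{app:rec}

Fix a comparator $U$. Let $S\le T$ be the number of stages, let $\kappa_s$ be the stake of
stage $s$, and let $\kappa_{S+1}$ be the final stake. Within a given stage, write
$I_1,\dots,I_J$ for the blocks. Let $L_j$ and $Y_j$ be the values of $L$ and $Y$ after the
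last round of $I_j$, and put
\[
Q_0=0,\qquad Q_j=[Q_{j-1}+Y_j]_+,\qquad\Delta_j=Q_j-Q_{j-1}.
\]
Then $Q_j<6n$ for $j<J$. Call the stage \emph{full} if $Q_J\ge6n$. Its payoff is
\[
P_s=\sum_{j=1}^J\big(Q_jL_j(U)-\Delta_j^2/4\big).
\]
We write $t\in s$ when round $t$ belongs to stage $s$.

\subsection{Auxiliary lemmas}

\begin{lemma}[Primal bound with revised weights]\label{lem:primal}
On every outcome,
\[
\sum_{t=1}^T\ip{\tilde p_t}{x_t-U}+\sum_{s=1}^S\kappa_sP_s
\le\frac{\sqrt T}2+\sum_{t=1}^T\frac{\|\tilde p_t\|^2}{2\sqrt T}
+\sum_{s=1}^S\kappa_s\Big(2n^2+17\sum_{t\in s}\|\tilde q_t\|^2\Big).
\]
\end{lemma}

\begin{proof}
We follow $\max_\K H$ through the run, starting from the function
$-\frac{\sqrt T}2\|x\|^2$, whose maximum is $0$. The term $2\kappa n^2(1-\|x\|^2)$ lies in
$[0,2\kappa n^2]$. Adding it when a stage opens raises the maximum by at most $2\kappa n^2$.
Removing it when the stage closes does not raise the maximum. Closing a block does not
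raise it either, because
\[
QL+L^2-\big(Q'L-(Q'-Q)^2/4\big)=\big(L-(Q'-Q)/2\big)^2\ge0 .
\]

Now consider round $t$. When $x_t$ is chosen we have $a<n$, so $\|\nabla L\|\le n$ and
$|L|\le n$ on $\K$. Also $0\le Q<6n$. The Hessian of $H$ is
\[
2\kappa\nabla L\nabla L^\top-(4\kappa n^2+\sqrt T)\,\mathrm{Id}
\preceq-(2\kappa n^2+\sqrt T)\,\mathrm{Id}.
\]
Hence, for $x\in\K$ and $r=\|x-x_t\|\le1$,
\[
H(x)\le H(x_t)-\big(\kappa n^2+\sqrt T/2\big)r^2 .
\]
With $z=\ip{\tilde q_t}{x_t-x}$, the round changes $H(x)$ by
\[
\ip{\tilde p_t}{x_t-x}+\kappa(Q+2L(x))z+\kappa z^2
\le\|\tilde p_t\|r+8\kappa n\|\tilde q_t\|r+\kappa\|\tilde q_t\|^2 .
\]
We have $\|\tilde p_t\|r-\sqrt Tr^2/2\le\|\tilde p_t\|^2/(2\sqrt T)$ and
$8n\|\tilde q_t\|r-n^2r^2\le16\|\tilde q_t\|^2$. So the maximum rises by at most
$\|\tilde p_t\|^2/(2\sqrt T)+17\kappa\|\tilde q_t\|^2$.

After the last stage the function is $A(x)-\frac{\sqrt T}2\|x\|^2$, and $A(U)$ is the left
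side of the claim. Evaluating at $U$ completes the proof.
\end{proof}

To collect the noise, put
\[
\xi_t=\tilde q_t-q_t,\qquad
\zeta_t=\big(\varepsilon_t-\ip{\xi_t}{x_t},\ \xi_t\big)\in\R^{1+d},\qquad
Z_j=\sum_{t\in I_j}\zeta_t .
\]
By \eqref{eq:noise}, the $\zeta_t$ are martingale differences for $(\Gs_t)$, and
$\E[\|\zeta_t\|^2\mid\Gs_{t-1}]\le4+1=5$. They do not involve $U$.

\begin{lemma}[Payoff of a stage]\label{lem:payoff}
Almost surely,
\[
P_s\ge18n^2\,\Ind\{\text{stage $s$ is full}\}-2B^2J-4\sum_j\|Z_j\|^2
-\sqrt2\,\Big\|\sum_jQ_{j-1}Z_j\Big\| .
\]
\end{lemma}

\begin{proof}
Write $b_j=\sum_{t\in I_j}\beta_t$ and $N_j=\ip{Z_j}{(1,U)}$. By \eqref{eq:basic},
\[
L_j(U)\ge\sum_{t\in I_j}\big(v_t+\ip{\xi_t}{x_t-U}\big)=Y_j-b_j-N_j .
\]
If $Q_j>0$, then $Y_j=\Delta_j$. So in all cases
$Q_jY_j=Q_j\Delta_j=\frac12(Q_j^2-Q_{j-1}^2+\Delta_j^2)$. Since $Q_j\ge0$,
\begin{equation}\label{eq:P}
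P_s\ge\tfrac12Q_J^2+\tfrac14\sum_j\Delta_j^2-\sum_jQ_jb_j-\sum_jQ_jN_j .
\end{equation}

For $y>0$, split $\{j:Q_j>y\}$ into maximal runs of consecutive indices. The blocks of a
run form a window, so their $b_j$ sum to at most $B$. Each run starts at an index with
$Q_{j-1}\le y<Q_j$. Therefore
\[
\sum_jQ_jb_j=\int_0^\infty\sum_{j:Q_j>y}b_j\,dy\le B\sum_j[\Delta_j]_+
\le\tfrac18\sum_j\Delta_j^2+2B^2J .
\]
Also $Q_jN_j=Q_{j-1}N_j+\Delta_jN_j\le Q_{j-1}N_j+\Delta_j^2/8+2N_j^2$. Substitute both
bounds into \eqref{eq:P}. The terms $\Delta_j^2$ cancel, and $\|(1,U)\|\le\sqrt2$ gives the
claim.
\end{proof}

Let $\tau_s$ be the number of rounds before stage $s$, with $\tau_s=T$ if $s>S$. This is a
stopping time for $(\Gs_t)$. The event $\{s\le S\}$ and, on it, the stake $\kappa_s$ are
$\Gs_{\tau_s}$-measurable. Write $\E_s=\E[\,\cdot\mid\Gs_{\tau_s}]$.

\begin{lemma}[Cost of a stage]\label{lem:cost}
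On $\{s\le S\}$, the cost
\[
C_s=2n^2+17\sum_{t\in s}\|\tilde q_t\|^2+2B^2J+4\sum_j\|Z_j\|^2
+\sqrt2\,\Big\|\sum_jQ_{j-1}Z_j\Big\|
\]
satisfies $\E_sC_s\le6n^2$.
\end{lemma}

\begin{proof}
The stage has at most $T_0$ rounds. The event $\{t\in s\}$, the first round of the block
$I_j$ containing $t$, and its opening balance $Q_{j-1}<6n$ are all
$\Gs_{t-1}$-measurable. Hence $\E_s\sum_{t\in s}\|\tilde q_t\|^2\le T_0$. Every block
except possibly the last ends with $a\ge n$. Thus
$J\le1+n^{-1}\sum_{t\in s}(1+\|\tilde q_t\|)$, and $\E_sJ\le1+2T_0/n$.

Let $Z_t^-$ be the sum of the $\zeta$'s that precede round $t$ in its block. It is
$\Gs_{t-1}$-measurable, and
$\sum_j\|Z_j\|^2=\sum_{t\in s}(\|\zeta_t\|^2+2\ip{Z_t^-}{\zeta_t})$. So
$\E_s\sum_j\|Z_j\|^2\le5T_0$. Finally, $\sum_jQ_{j-1}Z_j$ is a martingale transform of
$(\zeta_t)$ with predictable coefficients in $[0,6n]$. Its conditional expected norm is
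therefore at most $6n\sqrt{5T_0}$. By \eqref{eq:params},
\[
\E_sC_s\le2n^2+37T_0+2B^2+\frac{4B^2T_0}n+6n\sqrt{10T_0}
\le\Big(2+\frac{37}{144}+\frac12+1+\frac{\sqrt{10}}2\Big)n^2\le6n^2 .\qedhere
\]
\end{proof}

\subsection{Proof of the regret bound}

The variables $\ip{\tilde p_t-p_t}{x_t}$ have mean zero, $\|U\|\le1$, and
$\E\|\sum_t(\tilde p_t-p_t)\|\le\sqrt T$. With \eqref{eq:basic}, this gives
\[
\E\Reg_T(U)\le\E\sum_t\ip{\tilde p_t}{x_t-U}+\sqrt T .
\]
Insert Lemma~\ref{lem:payoff} into Lemma~\ref{lem:primal} and take expectations. All terms
are integrable, since $\kappa_s\le2^T\kappa_1$. By Lemma~\ref{lem:cost},
\[
\E\Reg_T(U)+\E\sum_{s=1}^S\kappa_s\big(18n^2\,\Ind\{\text{stage $s$ is full}\}-6n^2\big)
\le2\sqrt T .
\]
By the update of the stake, the $s$th summand equals $12n^2(\kappa_{s+1}-\kappa_s)$. Since
$12n^2\kappa_1=1$,
\begin{equation}\label{eq:master}
\E\Reg_T(U)+\E[\kappa_{S+1}/\kappa_1]\le2\sqrt T+1 .
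\end{equation}
This proves the regret bound.

\subsection{Proof of the budget bound}

Let $S_+$ be the number of full stages and $S_-=S-S_+$. Then
$\kappa_{S+1}/\kappa_1=2^{S_+-S_-}$. Since $\Reg_T(U)\ge-T$, \eqref{eq:master} gives
$\E2^{S_+-S_-}\le4T$. By Jensen's inequality, $\E(S_+-S_-)\le\Lambda$. A stage that is not
full either has $T_0$ rounds or ends at round $T$. So $S_-\le\lceil T/T_0\rceil\le\Lambda$,
and $\E S\le3\Lambda$.

Consider a window inside stage $s$. A block has at most $n$ rounds and $v_t\le1$, so the
first and last blocks that the window meets contribute at most $2n$. The blocks strictly
between them, if any, are $I_i,\dots,I_j$ with $j<J$. They satisfy
$Y_i+\dots+Y_j\le Q_j<6n$. Hence the sum of $v_t$ over the window is at most
\[
O_s=8n+B+2\max_{t\in s}\Big|\sum_{\tau_s<t'\le t}\varepsilon_{t'}\Big| .
\]
By Doob's inequality and \eqref{eq:params}, $\E_sO_s\le8n+B+4\sqrt{T_0}\le9n$ on
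$\{s\le S\}$. An arbitrary window splits into at most one window per stage. Therefore
\[
\E\WCV_T\le\E\sum_{s\le S}O_s\le9n\,\E S\le27\Lambda n .
\]
The bound $\WCV_T\le T$ follows from $v_t\le1$.

Finally, $\Lambda\le2T$ gives $T_0\le3T/\Lambda$, so
$\Lambda n=O(\sqrt{T\Lambda}+B\Lambda+T^{1/3}(B\Lambda)^{2/3})$. The stated order follows
because $\min\{B\Lambda,T\}\le T^{1/3}(B\Lambda)^{2/3}$.\qed

\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

We use one result from convex geometry. Let $\mathcal C\subset\R^d$ be compact and convex
with nonempty interior. For interior points $x$ let
\[
F(x)=\log\operatorname{vol}\big((\mathcal C-x)^\circ\big),\qquad
(\mathcal C-x)^\circ=\{y:\ip y{z-x}\le1\text{ for all }z\in\mathcal C\}.
\]
This is the universal barrier of \citet{nn}. \citet{leeyue} prove that it is a
$d$-self-concordant barrier. In particular, $F$ is smooth with positive definite Hessian,
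and the norm $\|h\|_x=(h^\top\nabla^2F(x)h)^{1/2}$ satisfies
\begin{equation}\label{eq:barrier}
|\ip{\nabla F(x)}h|\le\sqrt d\,\|h\|_x,\qquad\quad
\|h\|_x\le1\ \Longrightarrow\ x+h\in\mathcal C .
\end{equation}
The second property is the containment of the Dikin ellipsoid \citep[Ch.~2]{nn}.

\subsection{The learner}

For $x\in\R^d$ define $g_t(x)=\tilde v_t+\ip{q_t}{x-x_t}$, $\Gamma_0=0$, and
\[
\Gamma_t(x)=[\Gamma_{t-1}(x)+g_t(x)]_+=\max_{0\le s\le t}G_{s,t}(x),\qquad
G_{s,t}=\sum_{s<i\le t}g_i .
\]
Each $\Gamma_t$ is nonnegative, convex, and $T$-Lipschitz. Let
\[
\K_t=\Big\{x\in\K:\max_{s\le t}\Gamma_s(x)\le B\Big\},\qquad
\mathcal C_t=\Big\{x\in\R^d:\|x\|\le2,\ \max_{s\le t}\Gamma_s(x)\le2B\Big\}.
\]
These sets are compact, convex, and decreasing in $t$. Every comparator lies in $\K_T$,
because $g_t(U)\le\beta_t$ by \eqref{eq:basic}.

Let $F_t$ be the universal barrier of $\mathcal C_t$, minus the logarithm of the volume of
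a ball of radius $1/3$. Let $x\in\K_t$. Since $B\ge1$, the set $\mathcal C_t$ contains the
ball of radius $1/T$ about $x$. Also $\mathcal C_0$ lies in the ball of radius $3$ about
$x$. Polarity reverses inclusions, so
\begin{equation}\label{eq:F}
0\le F_0\le\dots\le F_t\le d\log(3T)\qquad\text{on }\K_t .
\end{equation}
Set $\alpha=\min\{1/(24B\sqrt d),\sqrt{\Lambda/T}\}$, $Q_0=0$, and
$Q_t=[Q_{t-1}+\tilde v_t-16\alpha]_+$. For $x\in\K_t$ put
\begin{align*}
W_t(x)&=\frac1T\exp\Big(\alpha\big(Q_t-\Gamma_t(x)\big)-\frac{F_t(x)}{4d}
-\frac{\|x\|^2}{16}\Big),\\
H_t(x)&=\sum_{s\le t}\ip{p_s}{x_s-x}-\frac{\sqrt T}2\|x\|^2+W_t(x).
\end{align*}
In round $t$ the learner plays a maximizer $x_t$ of the continuous function $H_{t-1}$ over
$\K_{t-1}$.

\subsection{Concavity and growth of the potential}

\begin{lemma}[Concavity with slack]\label{lem:concave}
For every $z\in\K$, the function $x\mapsto W_t(x)e^{\|x-z\|^2/64}$ is concave on $\K_t$.
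\end{lemma}

\begin{proof}
Up to a positive constant factor, the function is $\min_se^{-f_s}$, where
\[
f_s(x)=\alpha G_{s,t}(x)+\frac{F_t(x)}{4d}+\frac{\|x\|^2}{16}-\frac{\|x-z\|^2}{64}.
\]
Concavity on a convex set is a local property, so fix $x_0\in\K_t$. On a small enough ball
about $x_0$, the minimum involves only indices $s$ with $G_{s,t}(x_0)=\Gamma_t(x_0)\ge0$,
and these satisfy $G_{s,t}\ge-B$ on the ball. Fix such an index and a point $x\in\K_t$ in
the ball.

The affine function $G_{s,t}$ is at most $2B$ on $\mathcal C_t$. The second part of
\eqref{eq:barrier} therefore gives $|\ip{\nabla G_{s,t}}h|\le3B\|h\|_x$ for every $h$. Using
the first part, $3\alpha B\le1/(8\sqrt d)$, and $\|x\|,\|x-z\|\le1$, we get
\[
|\ip{\nabla f_s(x)}h|\le\frac3{8\sqrt d}\|h\|_x+\frac5{32}\|h\|,\qquad
h^\top\nabla^2f_s(x)h=\frac{\|h\|_x^2}{4d}+\frac3{32}\|h\|^2 .
\]
By Cauchy--Schwarz,
\[
\ip{\nabla f_s(x)}h^2\le\Big(\frac9{16}+\frac{25}{96}\Big)h^\top\nabla^2f_s(x)h
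\le h^\top\nabla^2f_s(x)h .
\]
So $e^{-f_s}$ has a negative semidefinite Hessian at $x$. Each relevant $e^{-f_s}$ is thus
concave on the intersection of $\K_t$ with the ball, and so is their minimum.
\end{proof}

\begin{lemma}[One round]\label{lem:round}
$\displaystyle\max_{\K_t}H_t\le\max_{\K_{t-1}}H_{t-1}+\frac1{2\sqrt T}+\frac1T$.
\end{lemma}

\begin{proof}
Write $r=\|x-x_t\|$, and define on $\K_{t-1}$
\[
\widehat H(x)=H_{t-1}(x)+\tfrac{\sqrt T}2r^2+W_{t-1}(x)\big(e^{r^2/64}-1\big).
\]
This is an affine function plus $W_{t-1}(x)e^{r^2/64}$, so it is concave by
Lemma~\ref{lem:concave}. Since $x_t$ maximizes $H_{t-1}$ and $W_{t-1}$ is bounded,
$\widehat H(x)\le\widehat H(x_t)+O(r^2)$. For $0<\theta\le1$, concavity then gives
\[
\widehat H(x)-\widehat H(x_t)
\le\frac{\widehat H(x_t+\theta(x-x_t))-\widehat H(x_t)}\theta\le O(\theta).
\]
Letting $\theta\to0$ shows that $\widehat H\le\widehat H(x_t)=H_{t-1}(x_t)$ on $\K_{t-1}$.

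Let $x\in\K_t$. If $Q_t=0$, then $W_t(x)\le1/T$ by \eqref{eq:F}. Otherwise
$Q_t=Q_{t-1}+\tilde v_t-16\alpha$, and $\Gamma_t\ge\Gamma_{t-1}+g_t$ gives
\[
\alpha\big(Q_t-\Gamma_t(x)\big)-\alpha\big(Q_{t-1}-\Gamma_{t-1}(x)\big)
\le\alpha\ip{q_t}{x_t-x}-16\alpha^2\le\alpha r-16\alpha^2\le\frac{r^2}{64}.
\]
Since $F_t\ge F_{t-1}$, in both cases $W_t(x)\le W_{t-1}(x)e^{r^2/64}+1/T$. Hence
\[
H_t(x)\le\widehat H(x)+r-\tfrac{\sqrt T}2r^2+\frac1T
\le H_{t-1}(x_t)+\frac1{2\sqrt T}+\frac1T .\qedhere
\]
\end{proof}

\subsection{Regret and budget violation}

We have $\max H_0\le1/T$, so Lemma~\ref{lem:round} gives $H_t(U)\le\sqrt T/2+2$ for all
$t\le T$. By \eqref{eq:basic},
\[
\Reg_t(U)+W_t(U)\le\sqrt T+2 .
\]
This proves the regret bound, and it also gives $W_t(U)\le4T$. Take logarithms and use
$\Gamma_t(U)\le B$ and \eqref{eq:F}:
\[
\alpha Q_t\le\log(4T^2)+\alpha B+\tfrac14\log(3T)+\tfrac1{16}\le3\Lambda .
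\]
On a window ending at round $t$, the sum of $\tilde v_s-16\alpha$ is at most $Q_t$. By
\eqref{eq:drift},
\[
\WCV_T\le\frac{3\Lambda}\alpha+16\alpha T+B\le19\sqrt{T\Lambda}+73B\sqrt d\,\Lambda .
\]
This completes the proof.\qed

\section{Proof of Corollary~\ref{cor:rates}}\label{app:rates}

Both learners have expected regret at most $3\sqrt T$. The upper bounds therefore follow
from Theorems~\ref{thm:rec} and~\ref{thm:dim}. For (a), note that
$T^{1/3}(B\log T)^{2/3}\le\sqrt{T\log T}$ exactly when $B\le(T/\log T)^{1/4}$.

Since $\mathfrak M_T\ge\mathfrak M_T^0$, it remains to bound $V$ from below for
$(C\sqrt T,V)$-valid learners. Take $k=\lfloor(\delta/2)\log_8T\rfloor$, so that
$8^k\le T^{\delta/2}$ and $4k\le\log T$. For large $T$, Theorem~\ref{thm:low} applies with
$h=\lfloor T^\delta\rfloor$ and gives $V=\Omega(\sqrt{T\log T})$. This proves (a).

In cases (b) and (c), let $m=\lfloor\min\{d,d_B\}\rfloor$. Then
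$1\le m\le T^{1/2-2\delta/3}$. For large $T$,
\[
4Bk\,m^{3/2}\le B(\log T)\,d_B^{3/2}=T,\qquad
32\cdot8^km\,C\sqrt T\le32C\,T^{1-\delta/6}\le T .
\]
Theorem~\ref{thm:high} gives $V=\Omega(B\sqrt{\min\{d,d_B\}}\log T)$. Since
$B\sqrt{d_B}\log T=T^{1/3}(B\log T)^{2/3}$, this proves (b) and (c).

For the last claim let $d\ge\sqrt T$. It suffices to show that
$V=\Omega(T^{1/3}B^{2/3})$. If $B\le T^{1/4}$, this follows from
$V=\Omega(\sqrt{T\log T})$. Otherwise apply Theorem~\ref{thm:high} with $k=1$ and
\[
m=\Big\lfloor\min\big\{(T/(4B))^{2/3},\ \sqrt T/(256C)\big\}\Big\rfloor .
\]
It gives $V=\Omega(\min\{T^{1/3}B^{2/3},\,BT^{1/4}\})=\Omega(T^{1/3}B^{2/3})$.\qed

\end{document}
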